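# Active Ranking of Experts with a Limited Number of Trials per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the active ranking of $n$ experts from their noisy performances on $d$ tasks, when all tasks order the experts in the same way. The strategies of Saad, Verzelen and Carpentier for this problem put one task to one expert many times. We determine the minimax number of queries, up to a poly-logarithmic factor, when each expert-task pair may be queried at most $k$ times. The result covers every $k$ and every collection of distances between consecutive experts. If these squared distances all equal $d/H$, if $k\le H$, and if there are enough tasks for ranking to be possible, the answer is
$$\min\{nH^2k^{-1},\ n^{1/3}H^2k^{-2/3},\ H^{9/4}k^{-3/4}\}.$$
In particular, the known rate $H$ for two experts requires about $H$ repetitions. Without repetitions, Borda scores are optimal for comparing two experts and for finding the best one, but not for ranking. With unlimited repetitions, the known bound $nH$ improves to $H\min\{n,\sqrt H\}$ and no further.

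## 1 Introduction

Suppose that $n$ experts have to be ordered by testing them on $d$ tasks, as when a platform calibrates its workers or an examiner grades candidates. Expert $a$ has an unknown mean performance $M_{aj}\in[0,1]$ on task $j$. The learner picks expert-task pairs one after the other and receives a noisy answer each time.

Saad, Verzelen and Carpentier [15] analysed this problem when, of any two experts, one is at least as good as the other on every task. They showed that two experts can be compared with $\tilde O(H)$ queries, where $H=d/\|M_1-M_2\|_2^2$. Comparing average performances, or *Borda scores*, may take $H^2$ queries. For $n$ experts they obtained the sum of these hardness terms over consecutive pairs.

The gain comes from concentrating on a few tasks. Their procedure may put the same task to the same expert about $H$ times, and it treats the answers as independent. A person who is asked the same question again will usually give the same answer, so in many applications only one or a few independent trials exist. This raises two questions. Can the gain over Borda scores be obtained without repetitions, using a large supply of tasks instead? If not, can the answers of other experts stand in for repetitions?

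We answer both by solving the problem with a cap of $k$ trials per pair. Our contributions are the following. Section 4 gives a comparison of two experts that uses $\tilde O(H\vee H^2/k)$ queries. Section 5 treats general $n$. Our ranking strategy uses experts that are already sorted to find where each task is informative. When all consecutive pairs have hardness $H\ge k$, which forces $n\le H+1$, its cost is as follows, up to logarithmic factors.

| Number of experts | Number of queries |
|---|---|
| $n\le \sqrt k$ | $nH^2/k$ |
| $\sqrt k\le n\le H^{3/4}k^{-1/4}$ | $n^{1/3}H^2k^{-2/3}$ |
| $n\ge H^{3/4}k^{-1/4}$ | $H^{9/4}k^{-3/4}$ |

The same section covers best expert identification. Section 6 shows that no adaptive strategy improves any of these bounds by more than a poly-logarithmic factor, however many tasks are available. All proofs are in the appendix.

## 2 Problem formulation and notation

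Write $[N]=\{1,\dots,N\}$, and let $M_a$ be row $a$ of $M$. We keep the assumptions of [15].

**Assumption 1.** The matrix $M$ lies in $[0,1]^{n\times d}$, $n\ge2$, and some permutation $\pi$ satisfies $M_{\pi(1)}\ge\dots\ge M_{\pi(n)}$ coordinatewise. For ranking **(R)**, the rows are distinct. For best expert identification **(B)**, $M_{\pi(1)}\ne M_{\pi(2)}$.

**Assumption 2.** The $u$-th query to $(a,j)$ returns $X_{aj}^{(u)}$. These variables are independent, and $X_{aj}^{(u)}-M_{aj}$ is centered and 1-sub-Gaussian.

Fix $k\in\{1,2,\dots\}\cup\{\infty\}$. A sequential, possibly randomized strategy is *$k$-limited* if it queries no pair more than $k$ times. The setting of [15] is $k=\infty$. A strategy is *$\delta$-accurate* on a class of instances if, on each of them, it stops with the right answer with probability at least $1-\delta$. The right answer is $\pi$ for (R) and $\pi(1)$ for (B). We write $N$ for the total number of queries and $N_a$ for the number made to expert $a$.

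The *hardness* of a nonzero vector $x\in[0,1]^d$ is $d/\|x\|_2^2\ge 1$. For (R), the *gaps* are $x_i=M_{\pi(i)}-M_{\pi(i+1)}$. Their hardnesses are $H_i$, sorted as $H^*=H_{(1)}\ge\dots\ge H_{(n-1)}$. For (B), $G_i$ is the hardness of $M_{\pi(1)}-M_{\pi(i)}$, so that $G^*=G_2\ge\dots\ge G_n$. With $\kappa=k\wedge H$, define
$$F_k(m,H)=\frac{H^2}{\kappa}\min\big\{m,\ (m\kappa)^{1/3},\ (H\kappa)^{1/4}\big\},\qquad \Psi_k=\max_{m\in[n-1]}F_k(m,H_{(m)}).$$
The function $F_k$ is non-decreasing in $m$ and $H$. It satisfies $F_k(1,H)=H\vee H^2/k$ and $F_k(m,16H)\le512F_k(m,H)$. Moreover,
$$F_k(m,H)\ge H\min\{m,\sqrt\kappa\},\quad\text{with equality if }k\ge H,\tag{1}$$
$$F_k(m,H)\le (K/k)\,F_K(m,H)\quad\text{for real }K\ge k.\tag{2}$$

**Notation:** We write $a\succ b$ if $M_a\ge M_b$ and $M_a\ne M_b$. The letter $c$ denotes positive numerical constants. We set $\Lambda=\log(2ndH^*/\delta)$ and $L=\log(2nH^*)$, with $G^*$ in place of $H^*$ for (B). The relation $u\lesssim v$ means $u\le c\Lambda^cv$.

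## 3 Related work

**Active ranking with repetitions:** The closest work is [15], whose two-expert problem is related to adaptive signal detection [3]. Graf, Thuot and Verzelen [6] cluster items into two groups by finding one discriminating feature and reusing it for all items. Heckel et al. [7] rank actively by Borda scores. None of these works caps the number of queries per entry.

**On batch ranking:** The monotone model goes back to [5]. For square matrices with about one observation per entry, Mao, Pananjady and Wainwright [11] show that the best worst-row squared error is of order $\sqrt d$. This corresponds to our feasibility threshold $d\approx H^2$ for $k=1$.

Pilliat, Carpentier and Verzelen [13] find the optimal squared Frobenius loss of an approximate ranking under uniform sampling. With $k$ observations per entry on average, their rate contains the term $n^{2/3}\sqrt d\,k^{-5/6}$. Equating it to $nd/H$ and computing $ndk$ gives the middle line of our table. Their bounds imply neither side of our result. Their lower bound does not cover a learner who chooses the queries, and *exact* ranking with a fixed design costs about $nH^2/k$ (Section 6.1).

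Two of our ideas come from this literature. One is to drop the tasks on which the neighbours of an expert perform alike [10, 12, 13]. The other is to build hard instances by stacking groups of experts at successive levels [2, 13].

**Link to sorting and searching:** Pairwise comparisons that cannot be resampled are studied in [1, 9]. Our nested random subsets are those of a skip list [14]. Searching with cheap comparisons first is borrowed from work on priced information [4].

## 4 Comparing two experts ($n=2$)

All our strategies first relabel the tasks uniformly at random. They store every answer and only ever read $X^{(u)}_{aj}$ for $u\le k$, so they are $k$-limited.

A *scale* is a number $h\in\{1,\frac12,\frac14,\dots\}$. A *width* is an integer of the form $D=2^l\wedge d$ with $l\ge0$. Set
$$\lambda_h=\Big\lceil10\log\frac{2nd}{\delta h}\Big\rceil,\qquad \tau_h=\frac{512\lambda_h}{h^2},\qquad t_h=k\wedge\tau_h .$$
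An average of $\tau_h$ answers has precision $h/16$, and $t_h$ is the number that we take from one entry. For non-empty $J\subseteq[d]$, let $\bar X_a(J,h)$ be the average of $X_{aj}^{(u)}$ over $j\in J$ and $u\le t_h$. Let $\bar M_a(J)$ be the average of $M_{aj}$ over $J$, and put $\epsilon(J,h)=\sqrt{2\lambda_h/(|J|t_h)}$.

> **Algorithm 1: Test$(a,b,J,h)$.** If $J$ is empty, return null. Otherwise try $J'=J$ and every singleton $J'\subseteq J$. As soon as $|\bar X_a(J',h)-\bar X_b(J',h)|\ge4\epsilon(J',h)$, declare the expert with the larger average the winner. Return the *certificate* $(J',h,\theta)$, where $\theta$ is the midpoint of the two averages. If no set succeeds, return null.

To compare two experts, we run Test$(1,2,[D],h)$ over all scales and widths, in increasing order of $Dt_h+1/h$, until there is a winner.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold with $n=2$, and let $H=H_1$. If $d\ge c\Lambda^5(H/k)^2$, then with probability at least $1-\delta$ this strategy outputs $\pi(1)$ and $N\lesssim H\vee H^2/k$.*

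To see where $H^2/k$ comes from, let the gap equal $h$ on a proportion $p=1/(Hh^2)$ of the tasks and zero elsewhere. If $kh^2\gg1$, an informative task can be recognized on its own, and $1/(ph^2)=H$ queries suffice. Otherwise we can only average. This takes $1/(ph)^2=H^2h^2$ queries, spread over $H^2h^2/k$ tasks. The worst case is $h\approx k^{-1/2}$.

## 5 Ranking estimation (general $n$)

### 5.1 Ranking identification

The strategy sorts larger and larger random subsets of experts. Suppose that $A=(a_1\succ\dots\succ a_r)$ is already sorted, and that each consecutive pair $(a_u,a_{u+1})$ has a certificate $(J^u,h^u,\theta^u)$. The *size* of this certificate is $z_u=|J^u|t_{h^u}$. The first routine places a new expert approximately, using small certificates first.

> **Algorithm 2: Locate$(b)$.** Start from $(\mathrm{lo},\mathrm{hi})=(0,r)$. While there is an integer $u$ with $\mathrm{lo}<u<\mathrm{hi}$:
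> 1. Among such integers, keep those that minimize $\lfloor\log_2z_u\rfloor$, and let $u$ be a median one.
> 2. If $\bar X_b(J^u,h^u)\ge\theta^u$, set $\mathrm{hi}=u$. Otherwise set $\mathrm{lo}=u$.
>
> Return $\mathrm{lo}$.

The second routine replaces repetitions by neighbours. Given a scale $h$, let $w=\lceil\tau_h/t_h\rceil$ and $R=\lfloor r/w\rfloor$. For $s\in[R]$, the *block* $B_s$ is $\{a_u:(s-1)w<u\le sw\}$. Let $\hat\mu_{sj}$ be the average of the first $t_h$ answers of all members of $B_s$ on task $j$. Let $\mu_{sj}$ be the corresponding average of means. Both are set to $1$ for $s=0$ and to $0$ for $s>R$. For $0\le s\le R$, define
$$J_s=\{j\in[D]:\ \hat\mu_{sj}-\hat\mu_{s+5,j}\ge3h/4\}.\tag{3}$$
A monotone column with values in $[0,1]$ can drop by $h$ only $1/h$ times. Bisection therefore finds these sets without reading most blocks.

> **Algorithm 3: Screen$(h,D)$.** For each $j\in[D]$, examine the integer interval $[0,R]$. An interval $[u,v]$ is examined as follows.
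> 1. If $\hat\mu_{uj}-\hat\mu_{v+5,j}<h/2$, discard it.
> 2. Otherwise, if $u<v$, split it into two halves and examine both.
> 3. Otherwise, put $j$ in $J_u$ if the inequality in (3) holds.

Every expert being sorted receives a *position* $\rho(\cdot)$. The strategy keeps a set $P$ of pending pairs and acts on it through *probes*. There are two probes for each scale $h$ and width $D$.

- The *direct probe* runs Test$(a,b,[D],h)$ on each pair in $P$. Its *price* is $|P|Dt_h+1/h$, for the current $P$.
- The *screened probe* calls Screen$(h,D)$. It then runs Test$(a,b,J_s,h)$ on each pair in $P$, with $s=\lfloor(\rho(a)\wedge\rho(b))/w\rfloor$. Its price is $D/h^3$.

> **Algorithm 4: Rank$(\delta,k)$.** Give the experts independent heights with $\mathbb P(\text{height}\ge\ell)=2^{-\ell}$, and let $S_\ell$ be the set of those with height at least $\ell$. For $\ell$ decreasing from the largest height to $0$, let $A$ be the sorted list $S_{\ell+1}$ and do the following.
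> 1. Set $\rho(a_u)=u-1$, and $\rho(b)=$ Locate$(b)$ for $b\in S_\ell\setminus A$.
> 2. Let $P$ contain all pairs in $S_\ell$ whose positions differ by at most $2$.
> 3. While $P\neq\emptyset$, run a cheapest probe not yet run at this level. Remove from $P$ the pairs that obtain a certificate.
> 4. Sort $S_\ell$, ordering these pairs by their winners and all other pairs by their positions. Stop if these relations are inconsistent.
>
> Output the order of $S_0$.

**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold for (R), and that $d\ge c\Lambda^5(H^*/k)^2$. With probability at least $1-\delta$, Algorithm 4 outputs $\pi$ and*
$$N\le c\Lambda^c\,\Psi_k .$$

The algorithm does not need to know the $H_i$.

### 5.2 Best expert identification

Go through the pairs $(h,D)$ in the order of Section 4. For each one, run Test$(a,b,[D],h)$ on all pairs of surviving experts and eliminate the losers. Stop when one expert remains.

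**Theorem 5.2.** *Suppose that Assumptions 1 and 2 hold for (B), and that $d\ge c\Lambda^5(G^*/k)^2$. With probability at least $1-\delta$, this strategy outputs $\pi(1)$ and*
$$N\le c\Lambda^c\sum_{i=2}^n\big(G_i\vee G_i^2/k\big).$$

### 5.3 Discussion

**The three regimes.** Take $m$ gaps of the type described after Theorem 4.1, with $h\le k^{-1/2}$. Direct probes cost $mH^2h^2$ and screened probes cost $H^2/(kh)$. The gaps must also fit in $[0,1]$, which forces $m\le Hh$. Maximizing the smaller cost over $h$ and $m<n$ gives the table of Section 1. For $k=1$ the cost is $H^2\min\{n^{1/3},H^{1/4}\}$, whereas estimating Borda scores to precision $1/H$ costs $nH^2$.

**Unlimited repetitions.** By (1), $\Psi_\infty=\max_mH_{(m)}\min\{m,H_{(m)}^{1/2}\}\le\sum_iH_i$. Theorem 6.2 of [15] states that $\sum_iH_i\log(1/(4\delta))$ queries are needed in expectation, for every prescribed sequence of distances. Its proof uses constant rows, which fit in $[0,1]$ only when $\sum_iH_i^{-1/2}\le1$.

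Without that condition the statement can fail. Take $d=n$ and all distances equal to $1$, as in a triangular 0/1 matrix. Then $\sum_iH_i=n(n-1)$, while $\Psi_\infty\le n^{3/2}$. To obtain a bound in expectation, run Algorithm 4 at confidence $\delta n^{-5}$ and interrupt it at the budget that Theorem 5.1 gives for these distances. If it is interrupted, rank by Borda scores at confidence $\delta/2$. All Borda gaps are at least $1/n$, so this fallback has expected cost $\tilde O(n^3)$ and contributes negligibly.

## 6 Lower bounds

Fix any matrix $M^0$ that satisfies Assumption 1. In this section $H_{(m)}$, $G_i$, $\Psi_k$ and $L$ refer to $M^0$. We consider $n\times d$ instances that satisfy Assumption 1 and have Bernoulli answers.

- For (R), $\mathbb D(M^0)$ consists of those whose $m$-th largest hardness is at most $16H_{(m)}$ for all $m$.
- For (B), $\overline{\mathbb D}(M^0)$ consists of those in which $M_{\pi(1)}-M_{\pi(i)}$ has hardness at most $16G_i$ for all $i\ge2$.

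Up to constants, the guarantees of Section 5 for $M^0$ hold uniformly over these classes. The strategies below may know $M^0$, and $d$ is arbitrary.

### 6.1 Lower bound for two experts

**Theorem 6.1.** *Let $\delta\le1/10$, and consider a $k$-limited strategy that is $\delta$-accurate for (R) on $\mathbb D(M^0)$. For any two experts $a\ne b$, some instance in $\mathbb D(M^0)$ satisfies*
$$\mathbb P\big(N_a+N_b>c\,F_k(1,H^*)/L\big)>1/2 .$$

This has three consequences.

1. For $n=2$, the budget $\tilde O(H)$ of [15] requires $k=\tilde\Omega(H)$.
2. Since $N_a+N_b\le2dk$, no accurate strategy exists unless $d\ge c(H^*/k)^2/L$. The condition on $d$ in Theorems 4.1 and 5.1 is thus necessary up to logarithms.
3. A design fixed in advance needs $c\,nF_k(1,H^*)/L$ queries, as one sees by taking its two least queried experts.

### 6.2 Lower bounds in the general case

**Theorem 6.2.** *Under the conditions of Theorem 6.1, some instance in $\mathbb D(M^0)$ satisfies*
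$$\mathbb P\big(N>c\,\Psi_k/L\big)>1/2 .$$

**Theorem 6.3.** *Let $\delta\le1/10$, and consider a $k$-limited strategy that is $\delta$-accurate for (B) on $\overline{\mathbb D}(M^0)$. Some instance in this class satisfies*
$$\mathbb P\Big(N>\frac c{L^2}\sum_{i=2}^n\big(G_i\vee G_i^2/k\big)\Big)>1/2 .$$

If a task separates two experts by $h$ with probability $p$, the usual change of measure credits each query with information $ph^2$. We show that the cap stops the learner from raising the posterior probability that a task is informative much above $p$. Each query then carries information of order only $p^2h^2$, even when the queries are chosen adaptively.

## 7 Conclusion

The gain of [15] over Borda scores depends on repeated trials, and additional tasks cannot replace them. Additional experts replace them in part when the goal is a full ranking. In the worst case they do not help to find the best expert.

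We have not optimized the logarithmic factors, including the dependence on $\log(1/\delta)$. Our class $\mathbb D(M^0)$ also lets the hard gaps be adjacent in the ranking. Easy experts placed between them would help with screening, so the complexity for a prescribed arrangement may be smaller. We leave this open.

## References

[1] M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

[2] A. Carpentier and N. Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111, 2025.

[3] R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

[4] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai. Query strategies for priced information. *J. Comput. Syst. Sci.*, 2002.

[5] N. Flammarion, C. Mao and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

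[6] M. Graf, V. Thuot and N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209, 2025.

[7] R. Heckel, N. Shah, K. Ramchandran and M. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Ann. Statist.*, 2019.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[9] K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. *NeurIPS*, 2011.

[10] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[11] C. Mao, A. Pananjady and M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.

[12] E. Pilliat, A. Carpentier and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Ann. Statist.*, 2023.

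[13] E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133, 2023.

[14] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Commun. ACM*, 1990.

[15] E. M. Saad, N. Verzelen and A. Carpentier. Active ranking of experts based on their performances in many tasks. *ICML*, 2023. arXiv:2306.02628.

## A Proofs of the upper bounds

We first prove Theorem 5.1, in four parts.

- Part 1 defines a good event.
- Part 2 finds a successful probe for each gap.
- Part 3 analyses Locate and Screen.
- Part 4 bounds the price of the cheapest probe and concludes.

We use two standard inequalities. An average of $s$ answers deviates from its mean by $\sqrt{2\lambda/s}$ or more with probability at most $2e^{-\lambda}$. A binomial or hypergeometric variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ [8].

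### Part 1: The good event

**Lemma A.1.** *Let $x\in[0,1]^d$ have hardness $H$, and put $\bar H=8H\log_2(8H)$. For some scale $h$, the proportion $p$ of coordinates with $x_j\ge h$ satisfies $ph^2\ge1/\bar H$. In particular, $h^2\ge1/\bar H$.*

*Proof.* The coordinates below $(2H)^{-1/2}$ carry at most half of $\|x\|_2^2=d/H$. The others fall in at most $\log_2(8H)$ intervals $[h,2h)$. One of these intervals carries at least $d/(2H\log_2(8H))$, and it carries at most $4h^2pd$. ∎

Fix such a pair $(h_i,p_i)$ for each gap $x_i$, and call task $j$ *good for $i$* if $x_{ij}\ge h_i$. In the conditions below, the blocks at level $\ell$ are formed from the true order of $S_{\ell+1}$, and $J_s$ is defined by (3). Let $\mathcal E$ be the event that all four conditions hold.

- **(E1)** All heights are below $\lambda_1$. For every $\ell$, any $\lambda_1$ consecutive experts of $S_\ell$ include a member of $S_{\ell+1}$.
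- **(E2)** For every $i$ and every width with $D=d$ or $Dp_i\ge8\lambda_1$, at least $Dp_i/2$ tasks of $[D]$ are good for $i$.
- **(E3)** At every level and scale, $|\hat\mu_{sj}-\mu_{sj}|<h/16$ for all $s,j$.
- **(E4)** For all $a$ and $h$, $|\bar X_a(J,h)-\bar M_a(J)|<\epsilon(J,h)$ whenever $J$ is a singleton or a set $[D]$. The same holds when $J$ is a non-empty set $J_s$ of scale $h$, at any level and width, provided $a\notin B_s\cup B_{s+5}$. Blocks with index outside $[R]$ are empty.

**Lemma A.2.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Put $Q=2nd/\delta\ge4$, so that $\lambda_1\le4Q$ and $e^{-\lambda_h}\le(h/Q)^{10}$. Condition (E1) fails with probability at most $(n+\sum_\ell\mathbb E|S_\ell|)2^{-\lambda_1}\le2Q^{-5}$. Condition (E2) fails with probability at most $nde^{-\lambda_1}\le Q^{-9}$.

Now fix the order of the tasks and heights satisfying (E1). This fixes the blocks. The set $J_s$ depends only on answers of $B_s\cup B_{s+5}$, so in (E4) it is independent of the answers of $a$. Each inequality in (E3) and (E4) therefore fails with probability at most $2e^{-\lambda_h}$. There are at most $3\lambda_1n^2d$ of them per scale, so together they contribute at most $12Q^{-7}$. The total is below $1/Q\le\delta$. ∎

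From now on we work on $\mathcal E$. Suppose that $a$ beats $b$ with certificate $(J,h,\theta)$, and that (E4) applies to both averages. Then
$$\bar M_a(J)>\theta+\epsilon(J,h)\quad\text{and}\quad\bar M_b(J)<\theta-\epsilon(J,h).\tag{4}$$
In particular, $a\succ b$.

### Part 2: A successful probe for each gap

**Lemma A.3.** *Fix $i$ and write $H=H_i$, $h=h_i$, $\kappa=k\wedge H$. There is a width $D=D_i$ with the following property. Suppose that $M_a-M_b\ge x_i$, that $J\subseteq[D]$ contains every task of $[D]$ that is good for $i$, and that (E4) applies to $a$ and $b$ on $J$. Then Test$(a,b,J,h)$ returns a certificate. Moreover:*

*(i) if $k\ge\tau_h$, then $Dt_h+1/h\lesssim H$ and $D/h^3\lesssim H\sqrt\kappa$;*

*(ii) if $k<\tau_h$, then $Dt_h+1/h\lesssim H^2h^2\lesssim H^2/\kappa$ and $D/h^3\lesssim H^2/(\kappa h)$.*

*Proof.* Write $p=p_i$ and $\lambda=\lambda_h$. Lemma A.1 gives $\lambda\le c\Lambda$ and $\bar H\le c\Lambda H$. Set
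$$D^0=8\lambda\bar Hh^2\ \text{ in case (i)},\qquad D^0=2^{12}\lambda^2\bar H^2h^2/k\ \text{ in case (ii)}.$$
Let $D$ be the smallest width that is at least $D^0\wedge d$. In case (ii), $k<512\lambda/h^2\le512\lambda\bar H$. So in both cases $D^0\ge8\lambda\bar Hh^2\ge8\lambda/p$. Hence $D\le2D^0$, and by (E2) the set $J$ contains at least $Dp/2$ good tasks.

In case (i), singletons have $\epsilon=h/16$. On a good task the observed difference exceeds $h-2\epsilon\ge4\epsilon$, so the test succeeds. The two bounds follow from $D\lesssim Hh^2$ and $h^{-2}\le k\wedge\bar H$.

In case (ii), $D^0\le2^{21}\lambda^3\bar H^2/k^2\le d$ by the assumption on $d$. Hence $D\ge D^0\ge288\lambda/(kp^2h^2)$. Using $|J|\le D$ and $t_h=k$, we get
$$\bar M_a(J)-\bar M_b(J)\ge\frac{Dph}{2|J|}\ge6\sqrt{\frac{2\lambda}{|J|k}}=6\epsilon(J,h).$$
So the test succeeds with $J'=J$. The bounds follow from $D\lesssim H^2h^2/k$, from $1/h\le\bar H\le\bar H^2h^2$, and from $h^2\le512\lambda/k$. ∎

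### Part 3: One level of Algorithm 4

Assume inductively that $A=S_{\ell+1}$ is correctly sorted and that its consecutive pairs have certificates satisfying (4). This holds at the first level, where $A$ is empty. For $b\in S_\ell$, let $\sigma(b)=|\{a\in A:a\succ b\}|$. By (E1), at most $\lambda_1$ experts share a value of $\sigma$. We count an answer each time it is read, which can only overestimate $N$.

**Lemma A.4.** *Every $b\in S_\ell$ has $\sigma(b)\in\{\rho(b),\rho(b)+1\}$. The calls to Locate read at most $c\Lambda^2\sum_uz_u$ answers in total.*

*Proof.* The first claim is clear for $b\in A$. Let $b\notin A$. The certificates of $A$ were built from blocks inside $S_{\ell+2}$, so (E4) applies to $b$ on their task sets. By (4), $\bar X_b(J^u,h^u)\ge\theta^u$ implies $b\succ a_{u+1}$, that is, $\sigma(b)\le u$. The opposite outcome implies $a_u\succ b$, that is, $\sigma(b)\ge u$. Thus $\mathrm{lo}\le\sigma(b)\le\mathrm{hi}$ throughout, and at the end $\mathrm{hi}\le\mathrm{lo}+1$.

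Call $\lfloor\log_2z_u\rfloor$ the class of $u$. By the median rule, each class is used at most $1+\log_2n$ times. Let $y$ be the largest class used for $b$. When it is used, the open interval $(\mathrm{lo},\mathrm{hi})$ contains an integer, and all its integers have class at least $y$. One of them is within distance $1$ of $\sigma(b)$. The call therefore reads at most
$$(1+\log_2n)\,2^{y+2}\le4(1+\log_2n)\max_{|u-\sigma(b)|\le1}z_u$$
answers. Each $u$ appears in this maximum for at most $3\lambda_1$ experts. ∎

Lemma A.4 has three consequences.

- At most $2\lambda_1$ experts share a position, so each expert belongs to at most $10\lambda_1$ pending pairs.
- If $\rho(b)\ge\rho(a)+3$, then $\sigma(a)<\sigma(b)$, so $a\succ b$.
- Consecutive experts of $S_\ell$ have values of $\sigma$ that differ by at most $1$, so their pair is placed in $P$.

**Lemma A.5.** *Screen$(h,D)$ returns exactly the sets (3). For a pending pair $\{a,b\}$ with index $s$, neither expert is in $B_s\cup B_{s+5}$, and $J_s$ contains every $j\le D$ with $|M_{aj}-M_{bj}|\ge h$. A screened probe reads at most $c\lambda_h^3D/h^3$ answers.*

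*Proof.* The sequence $s\mapsto\mu_{sj}$ is non-increasing, with values in $[0,1]$. If $[u,v]$ is discarded, (E3) gives $\mu_{uj}-\mu_{v+5,j}<5h/8$. Then $\hat\mu_{sj}-\hat\mu_{s+5,j}<3h/4$ for all $s\in[u,v]$. This proves the first claim.

Let $\rho_0=\rho(a)\wedge\rho(b)$. Both $\sigma(a)$ and $\sigma(b)$ lie in $[\rho_0,\rho_0+3]$. So $a_u$ is strictly better than both experts if $u\le\rho_0$, and strictly worse than both if $u\ge\rho_0+5$. The indices in $B_s$ are at most $sw\le\rho_0$. Those in $B_{s+5}$ are at least $(s+4)w+1\ge\rho_0+5$. Hence the two blocks avoid $a$ and $b$, and $\mu_{sj}-\mu_{s+5,j}\ge|M_{aj}-M_{bj}|$. The second claim follows from (E3).

For the cost, fix $j$. For disjoint intervals $[u,v]$, the quantities $\mu_{uj}-\mu_{v+5,j}$ sum to at most $5$, because each increment of $\mu_{\cdot j}$ is counted at most five times. This quantity is at least $3h/8$ when the interval is not discarded. So at most $14/h$ intervals survive at each depth. Screen thus computes at most $c\lambda_1D/h$ block averages, each from $wt_h\le2\tau_h$ answers.

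The same count gives $\sum_s|J_s|\le14D/h$. At most $20w\lambda_1^2$ pending pairs share an index $s$. The tests therefore read at most $2t_h\cdot20w\lambda_1^2\cdot14D/h$ answers. Both contributions are at most $c\lambda_h^3D/h^3$. ∎

By Lemma A.5, (E4) applies to every test run at this level. All new certificates therefore satisfy (4).

### Part 4: Conclusion

**Lemma A.6.** *Whenever $P\ne\emptyset$, some probe not yet run at the current level has price $\lesssim\Psi_k$.*

*Proof.* Let $I$ be the set of indices $i$ such that $\pi(i)$ is the better member of a pending pair. The difference between the rows of that pair is at least $x_i$. By Lemmas A.3 and A.5, either probe with parameters $(h_i,D_i)$ would have removed the pair. So for $i\in I$, neither has been run.

Since $M$ is monotone and bounded, $\sum_ip_ih_i\le\sum_i\|x_i\|_1/d\le1$. Hence the set $I'=\{i\in I:p_ih_i\le2/|I|\}$ has size $m\ge|I|/2$. Choose $i\in I'$ with the smallest hardness, and write $H,h,p,\kappa$ for its parameters. Then
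$$H\le H_{(m)},\qquad|P|\le20\lambda_1m,\qquad m\le\frac2{ph}\le2\bar Hh\lesssim Hh .$$

In case (i) of Lemma A.3, the smaller of the two prices is $\lesssim H\min\{m,\sqrt\kappa\}$. By (1), this is at most $F_k(m,H)$.

In case (ii), the two prices are $\lesssim\alpha=mH^2h^2$ and $\lesssim\beta=H^2/(\kappa h)$. The minimum $\alpha\wedge\beta$ is at most each of
$$\alpha\lesssim\frac{mH^2}\kappa,\qquad\alpha^{1/3}\beta^{2/3}=\frac{H^2m^{1/3}}{\kappa^{2/3}},\qquad\alpha^{1/4}\beta^{3/4}=\frac{H^2(m/h)^{1/4}}{\kappa^{3/4}}\lesssim\frac{H^{9/4}}{\kappa^{3/4}} .$$
These are the three terms of $F_k(m,H)$. In both cases we conclude from $F_k(m,H)\le F_k(m,H_{(m)})\le\Psi_k$. ∎

**Proof of Theorem 5.1.** By Lemma A.6, every probe that is run has price $\lesssim\Psi_k\le n(H^*)^2$. A price is at least $1/h$. So at most $c\Lambda^2$ probes are run at each level, and all of them have $\lambda_h\le c\Lambda$. In particular, Step 3 terminates. By Part 3, Step 4 sorts $S_\ell$ correctly, and its consecutive pairs have certificates satisfying (4). This completes the induction.

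A direct probe reads at most twice its price, and a screened probe at most $c\Lambda^3$ times its price. Step 3 thus reads $\lesssim\Psi_k$ answers. The size of a certificate is at most the number of answers read by the test that produced it. Hence $\sum_uz_u\lesssim\Psi_k$, and by Lemma A.4 the next Step 1 also reads $\lesssim\Psi_k$ answers. There are at most $\lambda_1$ levels. ∎

**Proof of Theorems 4.1 and 5.2.** Theorem 4.1 is the case $n=2$ of Theorem 5.2. Apply Parts 1 and 2 to the vectors $x_i=M_{\pi(1)}-M_{\pi(i)}$, $i\ge2$. Only (E2) and the part of (E4) on singletons and sets $[D]$ are needed.

By (4), $\pi(1)$ is never eliminated. By Lemma A.3, $\pi(i)$ is eliminated at the latest at a pair $(h,D)$ with $Dt_h+1/h\lesssim F_k(1,G_i)$. At most $c\Lambda^2$ pairs come before this one, and each queries $\pi(i)$ at most $Dt_h+1/h$ times. Finally, $\pi(1)$ is queried no more often than the last expert to be eliminated. Summing over $i$ gives the bound. ∎

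## B Proofs of the lower bounds

In each construction, some experts are *hard* and have means in $[1/4,3/4]$. The other rows are fixed, so we regard their answers as part of the internal randomness of the strategy. We interrupt the strategy when it is about to exceed $T$ queries to hard experts. For a prior $\omega$ on matrices, $\mathbb P_\omega$ is the joint law of the internal randomness and the hard answers, averaged over the prior. For a set $W$ of hard experts, $N_W$ counts their queries in this interrupted run.

**Reduction.** Suppose that two priors each produce an instance of the class with probability at least $0.99$, with correct answers $y$ and $y'\neq y$ respectively. Suppose also that
$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le0.27.\tag{5}$$
Then, on some instance of the class, the strategy makes more than $T$ hard queries with probability above $1/2$. Otherwise it would stop uninterrupted with answer $y$ with probability at least $0.99\times0.4>0.39$ under $\omega$, and at most $0.11$ under $\omega'$. This contradicts (5).

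Two Bernoulli laws with means in $[1/4,3/4]$ at distance $h$ have Kullback–Leibler divergence at most $6h^2$. Suppose that two fixed matrices differ only on the rows in $W$, by at most $h$ per entry. The chain rule and Pinsker's inequality give
$$\mathrm{TV}\le\sqrt{3h^2\,\mathbb E N_W},\tag{6}$$
with the expectation taken under either matrix.

### B.1 A change of measure for limited strategies

Partition the hard experts into groups of at most $2q$ members. Each group has a level $\beta\in[1/4,3/4-h]$ and a family of at most $3q$ subsets of its members. A prior $\omega$ specifies, for each group, a distribution on its family.

A *cell* is a pair formed by a group and a task. Independently for each cell, draw a set $U$ from the distribution of its group. In that cell, the members of $U$ have mean $\beta+h$ and the other members have mean $\beta$.

**Lemma B.1.** *Suppose that $qkh^2\le1/24$. Let $\omega'$ be obtained from $\omega$ by moving mass $p$ from a set $U$ to a set $U'$ in one group, where $W=U\triangle U'$ has at most two elements. With $c_0=6e^6$, every $k$-limited strategy satisfies*
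$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\eta+c_0\,ph\sqrt{\mathbb E_\omega N_W},\qquad\eta=6qT\exp\Big(-\frac1{256\,qkh^2}\Big).$$

*Proof.* Let $Y_{aj}$ be the running log-likelihood ratio of $\mathrm{Ber}(\beta+h)$ against $\mathrm{Ber}(\beta)$ for the answers observed at $(a,j)$. Each increment lies in $[-4h,4h]$. Given the matrix and the past, its mean lies in $[-6h^2,6h^2]$. For a set $V$ in the family of a group, put $Y_{Vj}=\sum_{a\in V}Y_{aj}$. Let $\mathcal B$ be the event that $|Y_{Vj}|>1$ at some time, for some $V$ and $j$.

*Step 1: $\mathcal B$ is rare.* Condition on the matrix. Consider the process $Y_{Vj}$ attached to the $v$-th set of the $r$-th distinct cell visited, where $v\le3q$ and $r\le T$. Whether a query contributes to this process is known before the answer is seen. Because of the cap, at most $2qk$ queries contribute.

The total drift is therefore at most $12qkh^2\le1/2$ in absolute value. The centered process is a martingale with total sub-Gaussian variance factor at most $32qkh^2$. By the maximal Azuma–Hoeffding inequality, it leaves $[-1/2,1/2]$ with probability at most $2\exp(-1/(256qkh^2))$. A union bound over $(r,v)$ shows that $\mathcal B$ has probability at most $\eta$ under either prior.

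Stop the run as soon as $\mathcal B$ occurs. This rule depends on the families but not on the prior. It now suffices to bound the total variation between the stopped runs by $c_0ph\sqrt{\mathbb E_\omega N_W}$. All quantities below are taken at the end of the stopped run. Since $4h\le1$, we have $|Y_{Vj}|\le2$.

*Step 2: The first-order term vanishes.* Take as reference the matrix in which every hard expert is at its level $\beta$. Cells are drawn independently, so the likelihood of the stopped run is the product over cells of
$$\mathcal L^\omega=\sum_V\omega(V)\,e^{Y_{Vj}}\in[e^{-2},e^2].$$
For the cell formed by the modified group and task $j$, write $\mathcal L^{\omega'}/\mathcal L^\omega=1+\xi_j$. Then
$$1+\xi_j\ge e^{-4},\qquad|\xi_j|=\frac{p\,|e^{Y_{U'j}}-e^{Y_{Uj}}|}{\mathcal L^\omega}\le e^4p\sum_{a\in W}|Y_{aj}| .$$
Consider the prior that uses $\omega'$ in this one cell and $\omega$ in all others. Its likelihood ratio against $\omega$ is $1+\xi_j$. Hence $\mathbb E_\omega\xi_j=0$. Using $\log(1+\xi)\ge\xi/(1+\xi)$, the divergence between the stopped runs is
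$$\mathrm{KL}=\sum_j\mathbb E_\omega[\xi_j-\log(1+\xi_j)]\le e^4\sum_j\mathbb E_\omega\xi_j^2\le2e^{12}p^2\sum_j\sum_{a\in W}\mathbb E_\omega Y_{aj}^2 .$$

*Step 3: The second moment.* Let $N_{aj}\le k$ count the queries to $(a,j)$. Given the matrix, split $Y_{aj}$ into a martingale and a drift. This yields
$$\mathbb E_\omega Y_{aj}^2\le32h^2\,\mathbb E_\omega N_{aj}+72h^4\,\mathbb E_\omega N_{aj}^2\le35h^2\,\mathbb E_\omega N_{aj}.$$
Thus $\mathrm{KL}\le70e^{12}p^2h^2\,\mathbb E_\omega N_W$, and Pinsker's inequality concludes. ∎

### B.2 Proof of Theorems 6.1 and 6.2

Fix $m\in[n-1]$ and put $H=H_{(m)}$. We establish (5) with $T\ge cF_k(m,H)/L$, using at most $m+1$ hard experts whose labels are arbitrary. Maximizing over $m$ then gives Theorem 6.2, and $m=1$ gives Theorem 6.1.

**The other experts.** Suppose that there are $m'+1\le m+1$ hard experts, and that their gaps have hardness at most $4H$. List the gaps of $M^0$, except the $m'$ hardest, as $y_1,\dots,y_{n-1-m'}$. Give the remaining experts the rows
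$$\tfrac34\mathbf 1+\tfrac14(y_1+\dots+y_l),\qquad l=1,\dots,n-1-m'.$$
These rows lie in $[3/4,1]^d$, above the hard experts. The gap just below the $l$-th of them is at least $y_l/4$. The resulting instance therefore belongs to $\mathbb D(M^0)$.

**Constant rows.** This case follows the construction of [15]. Let $h=1/(2\sqrt H)$ and $g=\lfloor(1+\min\{m,\sqrt H\})/2\rfloor$. Give $2g$ hard experts the constant rows $1/4+uh$, for $0\le u<2g$. Their gaps have hardness $4H$.

Split these experts into $g$ consecutive pairs. Some pair $W$ has $\mathbb EN_W\le T/g$. Swap its two members. By (6), the total variation is at most $1/4$ for
$$T=gH/12\ge H\min\{m,\sqrt H\}/48 .$$
Two hard experts can receive at most $2dk$ queries. So the case $m=1$ also shows that an accurate strategy exists only if
$$dk\ge H^*/24.\tag{7}$$

Set $K=CkL$, where $C\ge24$ is a large numerical constant. If $K>H$, the bound just proved suffices, by (1) and (2). This includes the case $k=\infty$. We now assume $K\le H$.

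**Choice of parameters.** Put $m_0=\min\{m,H^{3/4}K^{-1/4}\}$ and
$$q=1\vee\big\lfloor(m_0^2/K)^{1/3}\big\rfloor,\qquad h=\frac1{\sqrt{qK}},\qquad p=\frac{qK}{2H},\qquad g=\Big\lfloor\frac1{2h}\Big\rfloor\wedge\Big\lfloor\frac{m+1}{2q}\Big\rfloor .$$
We have $q^2\le H/K$, so $2qp\le1$. Since $K\ge24$, we also have $h\le1/2$ and $2q\le m+1$. Thus $g\ge1$ and $g\ge\frac14\min\{\sqrt{qK},m/q\}$.

If $m_0^2<K$, then $m_0=m$ and $q=1$, so $g\ge m/4$. Otherwise $q$ lies between $\frac12(m_0^2/K)^{1/3}$ and $(m_0^2/K)^{1/3}$, so
$$g\ge\tfrac16(m_0K)^{1/3}=\tfrac16\min\{(mK)^{1/3},(HK)^{1/4}\}.$$
In both cases, using (2),
$$\frac{gH^2}K\ge\frac{F_K(m,H)}6\ge\frac{F_k(m,H)}{6CL}.\tag{8}$$

**Random staircases.** Take $g$ groups of $2q$ hard experts. Group $\gamma$ has level $\beta_\gamma=1/4+(\gamma-1)h$, so it ranks above group $\gamma-1$. Fix an order within each group, and split the group into $q$ consecutive pairs.

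Under $\omega$, the set $U$ consists of the $z$ best members of the group with probability $p$, for each $z\in[2q-1]$. It is empty with the remaining probability, which is at least $p$. The family of the group contains these sets and their images under swaps within pairs. It has $q$ sets of even size and $2q$ of odd size.

Every matrix drawn in this way is monotone. Any two consecutive hard experts differ by at least $h$ on a given task with probability at least $p$, independently over tasks. At the boundary between two groups, this happens whenever the lower group draws $U=\emptyset$.

By (7), $dp\ge dK/(2H)\ge CL/48$. So, except with probability $ne^{-dp/8}\le0.01$, every hard gap has at least $dp/2$ such tasks. Its hardness is then at most $2/(ph^2)=4H$, and the instance is in $\mathbb D(M^0)$.

**Conclusion.** Let $T=gH^2/(4c_0^2K)$. One of the $gq$ pairs, say $W$, has $\mathbb E_\omega N_W\le T/(gq)$. Let $\omega'$ be the prior for the order in which $W$ is swapped. It also gives an instance of the class with probability at least $0.99$, and its correct answer is different.

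The swap moves mass $p$ between two sets whose symmetric difference is $W$. Also, $qkh^2=1/(CL)\le1/24$. So Lemma B.1 applies. Since $qT\le nH^2$, we have $\eta\le6nH^2e^{-CL/256}\le0.01$ for large $C$. Since $p^2h^2=qK/(4H^2)$, we have
$$c_0\,ph\sqrt{T/(gq)}=1/4 .$$
Hence (5) holds, and (8) gives $T\ge cF_k(m,H)/L$. ∎

### B.3 Proof of Theorem 6.3

Fix $m\in[n-1]$ and put $G=G_{m+1}$. Let $\pi$ order the rows of $M^0$. For $i>m+1$, give expert $i$ the row $\frac14(\mathbf 1-M^0_{\pi(1)}+M^0_{\pi(i)})$. The first $m+1$ experts are hard. In the *null* matrix they all have mean $1/4$ on every task. Raising one of them by a vector of hardness at most $4G$ gives an instance of $\overline{\mathbb D}(M^0)$.

Under the null matrix, there are two hard experts $a,b$ that each receive at most $T/m$ queries in expectation. We compare the prior that raises $a$ with the prior that raises $b$, through the null.

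First raise the expert by $1/(2\sqrt G)$ on every task. For $T=mG/48$, (6) shows that each alternative is within $1/8$ of the null, so (5) holds. The case $m=1$ also gives $dk\ge G^*/96$. Set $K=CkL$ as before. If $K>G$, this value of $T$ is already at least $c\,mF_k(1,G)/L$.

If $K\le G$, raise the expert by $h=K^{-1/2}$ on each task independently with probability $p=K/(2G)$. Since $dp\ge CL/192$, the hardness is at most $4G$ with probability at least $0.99$. Apply Lemma B.1 with singleton groups, $q=1$, the null as $\omega$, and $T=mG^2/(16c_0^2K)$. For large $C$, each alternative is within $0.01+1/8$ of the null. So (5) holds, and again $T\ge c\,mF_k(1,G)/L$.

Finally, $\sum_{m<n}1/m\le\log(2n)\le L$. Hence
$$\max_{m\in[n-1]}mF_k(1,G_{m+1})\ge\frac1L\sum_{i=2}^nF_k(1,G_i),$$
which proves the theorem. ∎
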